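\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\intd}{\,\mathrm{d}}

\title{Relating Probability Flow to Optimal Transport\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability flow of a diffusion model need not be an optimal transport. Zhang, Yin, Li and Xie proved that it is one, between any two positive times, when the data are finitely many points on a line. We give a two-step proof of this theorem by one-variable calculus: in a suitable basis the flow preserves the quantiles of each coordinate, and a map that is increasing coordinate by coordinate is optimal. The proof covers all square-integrable data with independent coordinates in some orthonormal basis, and it extends to the endpoints of the time axis. We then turn to the companion claim of the same authors, that their discrete probability flow is optimal over short times. This claim is false in every dimension greater than one. We determine exactly when it holds, and prove it for all product distributions.
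\end{abstract}

\section{Introduction}

A diffusion model turns data into noise by a stochastic process. Its probability flow \cite{song} is an ordinary differential equation with the same single-time marginals, and so it defines a transport map between any two of them. Khrulkov \emph{et al.}~\cite{khrulkov} conjectured that the resulting encoder minimizes the quadratic transport cost. Lavenant and Santambrogio \cite{lavenant} showed that in general it does not.

The main positive result of Zhang \emph{et al.}~\cite[Propositions 2 and 4]{zhang} is that the flow is optimal between any two positive times if the data are finitely many collinear points. Their proof studies the Jacobian of the flow, through commuting Hessians, the Magnus expansion and Poincar\'e's lemma. Guided by this theorem, they define a probability flow for discrete diffusion models and state that it is optimal over short time intervals \cite[Proposition 6]{zhang}.

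Our purpose is to simplify this theory. Firstly, we prove the continuous theorem in full, under a weaker hypothesis, without computing a Hessian or a Jacobian (Proposition 1). The key remark is that \emph{a distribution on a line is a product distribution}. Secondly, we use the resulting formula for the flow to reach the times $0$ and $\infty$, which \cite{zhang} excludes (Proposition 2). Lastly, we settle the discrete statement. It cannot be proved as stated, because it is false (Proposition 5). We replace it by a necessary and sufficient condition (Proposition 3), which product distributions satisfy (Proposition 4).

The tools are classical and are credited in Section~\ref{sec:related}. The proofs are collected in the Appendix. The proof of the main theorem is Appendix~\ref{app:main}, and it depends on no other proposition.

\section{Background on Diffusion Models and Optimal Transport}

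\subsection{Continuous state diffusion models}

The forward process is the Ornstein--Uhlenbeck process in $\R^n$,
\begin{equation}
  \mathrm{d}X_t=-\theta_tX_t\intd t+\sigma_t\intd B_t,\qquad \theta_t\ge0,\quad \sigma_t>0.
\end{equation}
Brownian motion is the case $\theta_t=0$, $\sigma_t=1$. We take the coefficients to be continuous; the remark ending Appendix~\ref{app:main} removes this assumption. The solution $X_t$ has the law of $m_tX_0+\rho_tG$, where $G$ is a standard Gaussian vector independent of $X_0$, and
\begin{equation}\label{eq:moments}
  m_t'=-\theta_tm_t,\quad m_0=1,\qquad (\rho_t^2)'=\sigma_t^2-2\theta_t\rho_t^2,\quad \rho_0=0.
\end{equation}
For $t>0$ we have $\rho_t>0$, so $X_t$ has a smooth positive density $p(\cdot,t)$. The probability flow is
\begin{equation}\label{eq:flow}
  \frac{\mathrm{d}\hat X_t}{\mathrm{d}t}=-\theta_t\hat X_t-\frac12\sigma_t^2\,\nabla\log p(\hat X_t,t).
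\end{equation}
For $t,r>0$ we write $T_{t,r}$ for the map $\hat X_t\mapsto\hat X_r$.

\subsection{Discrete state diffusion models}

The state space is $\{1,\dots,S\}^K$, with the distance $d_D(i,j)=\sum_k|i_k-j_k|$. States at distance one are \emph{neighbours}, written $i\sim j$. The forward process of \cite{zhang} jumps to each neighbour at rate one, so its marginals solve the discrete heat equation
\begin{equation}\label{eq:heat}
  \frac{\mathrm{d}}{\mathrm{d}t}P_i(t)=\sum_{j\sim i}\bigl(P_j(t)-P_i(t)\bigr).
\end{equation}
Each $P_i(t)$ is real analytic in $t$, and it is positive for $t>0$ because the grid is connected.

\subsection{Optimal transport}

A \emph{plan} from $\mu$ to $\nu$ is the joint law of a pair $(U,W)$ in which $U$ has law $\mu$ and $W$ has law $\nu$. It is \emph{optimal} for a cost $c$ if it minimizes $\E\,c(U,W)$. We call $T$ an \emph{optimal Monge map} if $(U,T(U))$ gives an optimal plan. In particular, such a $T$ is optimal among maps. As in \cite{zhang}, the cost is $c(x,y)=\frac12|x-y|^2$ on $\R^n$ and $d_D$ on the grid.

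\section{Continuous probability flow}

\subsection{Collinear data are of product type}

We say that $X_0$ is of \emph{product type} if $\E|X_0|^2<\infty$ and the coordinates of $X_0$ in some orthonormal basis are independent.

Suppose that $X_0$ is square integrable and lies on a line, which need not contain the origin. Choose the first basis vector parallel to that line. All the other coordinates of $X_0$ are then constants, so the coordinates are independent. Thus the initial condition of \cite{zhang},
\begin{equation}\label{eq:data}
  p(x,0)=\frac1N\sum_{i=1}^N\delta(x-x_i),\qquad x_1,\dots,x_N\ \text{collinear},
\end{equation}
is of product type. So is every Gaussian distribution, in an eigenbasis of its covariance.

\subsection{Optimality between positive times}

Fix such a basis, and let $F_k(\cdot,t)$ be the distribution function of the $k$-th coordinate of $X_t$.

\paragraph{Proposition 1.} \textit{Let $X_0$ be of product type and let $t,r>0$. Then $T_{t,r}$ is a well-defined diffeomorphism of $\R^n$, given by}
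\begin{equation}\label{eq:formula}
  T_{t,r}(x)=\bigl(T_1(x_1),\dots,T_n(x_n)\bigr),\qquad T_k=F_k(\cdot,r)^{-1}\circ F_k(\cdot,t).
\end{equation}
\textit{It is an optimal Monge map from $p(\cdot,t)$ to $p(\cdot,r)$, and it induces the only optimal plan.}

\medskip
With the data \eqref{eq:data} and $r=t+s$, this gives both Proposition 2 of \cite{zhang} (Brownian motion) and Proposition 4 of \cite{zhang} (Ornstein--Uhlenbeck processes), for all $t>0$ and $s\ge0$.

\subsection{Optimality up to the endpoints}

For the data \eqref{eq:data}, Equation \eqref{eq:flow} is singular at time $0$. Formula \eqref{eq:formula} nevertheless has a limit there.

\paragraph{Proposition 2.} \textit{Let $X_0$ be of product type and let $t>0$. Suppose that, as $r\to0$ or as $r\to\infty$, the law of $X_r$ converges weakly to a distribution $\nu$ with finite second moment. Then $T_{t,r}$ converges almost everywhere to an optimal Monge map from $p(\cdot,t)$ to $\nu$.}

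\medskip
As $r\to0$ the hypothesis always holds, and $\nu$ is the data distribution. As $r\to\infty$ it holds, for example, when $\sigma_t^2=2\theta_t$ and $\int_0^\infty\theta_t\intd t=\infty$, and then $\nu$ is the standard Gaussian.

\section{Discrete probability flow}

\subsection{When the discrete flow is optimal}

The discrete probability flow of \cite{zhang} is the Markov chain $Z$ that jumps only between neighbours, at the rates
\begin{equation}
  Q^i_j(t)=\frac{\max\{P_i(t)-P_j(t),0\}}{P_i(t)},\qquad i\sim j.
\end{equation}
Start it at a time $t>0$ with law $P(t)$. The net flux $P_iQ^i_j-P_jQ^j_i=P_i-P_j$ is that of \eqref{eq:heat}, so $Z_{t+s}$ has law $P(t+s)$. Hence the law $\gamma_{t,s}$ of $(Z_t,Z_{t+s})$ is a plan from $P(t)$ to $P(t+s)$. Proposition 6 of \cite{zhang} asserts that, for every $t>0$, this plan is optimal for all small $s>0$.

Call the interval $(t,t+s)$ \emph{stable} if, for all $i\sim j$, the sign of $P_i-P_j$ (one of $1,0,-1$) is constant on it. These finitely many differences are analytic, so each vanishes identically or has isolated zeros. Therefore every $t>0$ has a $\delta_t>0$ such that $(t,t+s)$ is stable for $0<s<\delta_t$. On a stable interval, draw an \emph{arrow} $i\to j$ when $i\sim j$ and $P_i>P_j$. The plan $\gamma=\gamma_{t,s}$ has two properties.
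\begin{itemize}
  \item[(a)] If $i\to j$, then $\gamma(i,j)>0$. Indeed, $P_i(t)>0$, the rate from $i$ to $j$ is positive on the interval, and all rates are bounded there.
  \item[(b)] If $\gamma(i,j)>0$, then a path of arrows, possibly empty, leads from $i$ to $j$. Indeed, the chain jumps only along arrows.
\end{itemize}

\paragraph{Proposition 3.} \textit{Let $(t,t+s)$ be stable. Then $\gamma_{t,s}$ is optimal if and only if there is a real function $f$ on the states such that}
\begin{equation}\label{eq:height}
  |f_i-f_j|\le1\ \text{ whenever } i\sim j,\qquad f_i-f_j=1\ \text{ whenever } i\to j.
\end{equation}

As in the continuous case, independence of the coordinates is enough.

\paragraph{Proposition 4.} \textit{Suppose that $P(0)$ is a product distribution, which is automatic if $K=1$. Then $\gamma_{t,s}$ is optimal on every stable interval, and in particular for all $t>0$ and $0<s<\delta_t$.}

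\subsection{Failure in higher dimensions}\label{sec:failure}

Let $S=K=2$, list the states as $11,12,22,21$, and take $P(0)=(0.4,0.3,0.2,0.1)$. Then
\begin{equation}
  P(t)=\tfrac14(1,1,1,1)+\tfrac1{10}e^{-2t}(1,1,-1,-1)+\tfrac1{20}e^{-4t}(1,-1,1,-1).
\end{equation}
The four entries are strictly decreasing at every time, so there are always arrows $11\to12\to22\to21$. By (a), the plan moves at least some mass $\varepsilon>0$ along each of them, at a cost of $3\varepsilon$. Moving $\varepsilon$ from $11$ directly to its neighbour $21$ has the same effect and costs $\varepsilon$. So the plan is never optimal. The same happens on every larger grid.

\paragraph{Proposition 5.} \textit{For all $K\ge2$ and $S\ge2$, there is an initial distribution for which $\gamma_{t,s}$ fails to be optimal for every $t>0$ and every $s>0$.}

\medskip
The argument in \cite{zhang} constructs a Lagrange multiplier by adding increments $\pm1$ along a lattice path from a corner. The gap is that this sum may depend on the path. In the example, the two routes from $11$ to $22$ give $2$ and $0$.

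Our proofs use only (a) and (b), so they do not depend on how the claim is read. They apply to the plan used in the proof in \cite{zhang}, which has off-diagonal entries $\int_t^{t+s}P_iQ^i_j\intd\tau$ and, for small $s$, leaves the remaining mass in place. They also apply to the chain with frozen rates $Q(t)$ in \cite[Proposition 7]{zhang}, with the arrows drawn at time $t$.

\section{Related Work}\label{sec:related}

Song \emph{et al.}~\cite{song} introduced the probability flow for diffusion models. Kim and Milman \cite{kim} had earlier studied transport along a heat flow, and they observed that it agrees with the optimal map in dimension one and for radial measures. Tanana \cite{tanana} and Lavenant and Santambrogio \cite{lavenant} gave examples where the two maps differ. Gaussian data are treated in \cite{tanana,khrulkov}. The collinear theorem is due to Zhang \emph{et al.}~\cite{zhang}, whose proof is the only earlier one we know.

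Both steps of our proof have precedents. The quantile description of a one-dimensional flow is standard; see \cite{sun} for a statement about probability flows. The optimality of coordinatewise increasing maps is also known \cite{cuesta,alfonsi}, and our verification is a special case of the duality argument of Knott and Smith \cite{knott}. Our contribution on the continuous side is to notice that the collinear theorem reduces to these two elementary facts, both of which we prove.

On the discrete side, the chain $Z$, the preservation of its marginals, the restriction to intervals of constant signs and the use of a potential with unit increments all come from \cite{zhang}. Proposition 3 is complementary slackness for Kantorovich--Rubinstein duality \cite{villani}. Related descriptions of optimal transport on graphs, by orientations and by flows, are given by Hillion \cite{hillion} and by Morris and Johnson \cite{morris}. We know of no earlier counterexample to \cite[Proposition 6]{zhang}.

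\section{Discussion}

Independence of the coordinates accounts for the positive results in both settings. It splits the transport problem into one-dimensional problems, and a sum of one-dimensional primitives then certifies optimality. In the discrete model, removing opposite flows along each edge is not enough, because mass can still take a detour around a cycle. This affects the optimality claim of \cite{zhang}, but not the marginals of their chain or their experiments. In the continuous model, the radial case \cite{kim} shows that independence is not necessary. We do not characterize all data for which the continuous flow is optimal.

\appendix
\section*{\LARGE Appendix}

\section{Overview of the Argument}

The proof in \cite{zhang} obtains the flow from the Picard--Lindel\"of theorem and shows that the Hessians of $\log p$ commute. It derives an adjoint equation for the Jacobian, solves it by the Magnus expansion, finds a potential by Poincar\'e's lemma, and invokes the optimality of gradients of convex functions. A time change and a further computation carry the result from Brownian motion to Ornstein--Uhlenbeck processes.

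Two formulas replace all of this. The identity \eqref{eq:conserved} solves the flow equation, which gives existence, monotonicity and the correct marginals at once. The inequality \eqref{eq:key} gives optimality and uniqueness.

\section{Theorems Employed in this Appendix}

The proof of Proposition 1 uses neither of the following facts. The first is needed for Proposition 2, and the second for the ``only if'' part of Proposition 3.

\paragraph{Theorem A.} (Lemma 21.2 in \cite{vaart}) \textit{If distributions on $\R$ converge weakly, their quantile functions converge at every continuity point of the quantile function of the limit, hence at all but countably many points of $(0,1)$.}

\paragraph{Theorem B.} (Kantorovich--Rubinstein; Theorem 1.14 in \cite{villani}) \textit{On a finite metric space with the metric $d$ as cost, the least cost of a plan from $\mu$ to $\nu$ equals the maximum of $\sum_if_i(\mu_i-\nu_i)$ over all $f$ such that $|f_i-f_j|\le d(i,j)$ for all $i,j$.}

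\section{Proofs}

\subsection{Proof of Proposition 1}\label{app:main}

\emph{Proof.} Equation \eqref{eq:flow} and the cost have the same form in every orthonormal basis. We use one in which the coordinates of $X_0$ are independent.

\paragraph{Step 1: the flow preserves quantiles.}
The coordinates of $m_tX_0+\rho_tG$ are independent too, so $p(x,t)=\prod_kp_k(x_k,t)$ with $p_k=\partial_zF_k>0$. Hence \eqref{eq:flow} consists of $n$ separate scalar equations
\[
  z_t'=v_k(z_t,t),\qquad v_k=-\theta_tz-\tfrac12\sigma_t^2\,\partial_z\log p_k.
\]
The Fokker--Planck equation for $p_k$, integrated once, reads
\begin{equation}\label{eq:fp}
  \partial_tF_k=\theta_tz\,p_k+\tfrac12\sigma_t^2\,\partial_zp_k=-v_kp_k.
\end{equation}
(For a direct check, write $F_k=\E\,\Phi(w)$, where $\Phi$ is the standard normal distribution function and $w=(z-m_tX_{0,k})/\rho_t$. By \eqref{eq:moments}, $\partial_tw=\theta_tz/\rho_t-\sigma_t^2w/(2\rho_t^2)$. Now use $\Phi''(w)=-w\Phi'(w)$. We may differentiate under $\E$ because $\Phi'$ and $\Phi''$ are bounded.) Along any differentiable curve $z_t$, therefore,
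\begin{equation}\label{eq:conserved}
  \frac{\mathrm{d}}{\mathrm{d}t}F_k(z_t,t)=p_k(z_t,t)\,\bigl(z_t'-v_k(z_t,t)\bigr).
\end{equation}
Each $F_k(\cdot,t)$ is an increasing diffeomorphism from $\R$ onto $(0,1)$. So the level curves $z_t=F_k(\cdot,t)^{-1}(u)$ exist for all $t>0$, and they are differentiable by the implicit function theorem. By \eqref{eq:conserved}, they are exactly the solutions of the $k$-th equation. This proves \eqref{eq:formula}. Each $T_k$ is an increasing diffeomorphism carrying $p_k(\cdot,t)$ to $p_k(\cdot,r)$. Hence $T=T_{t,r}$ is a diffeomorphism carrying the product $p(\cdot,t)$ to the product $p(\cdot,r)$.

\paragraph{Step 2: a coordinatewise increasing map is optimal.}
Put $h(x)=\sum_k\int_0^{x_k}(z-T_k(z))\intd z$. Since each $T_k$ is strictly increasing, all $x,y\in\R^n$ satisfy
\begin{equation}\label{eq:key}
\begin{aligned}
  c(x,T(y))-c(y,T(y))&=\sum_k\int_{y_k}^{x_k}\bigl(z-T_k(y_k)\bigr)\intd z\\
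  &\ge\sum_k\int_{y_k}^{x_k}\bigl(z-T_k(z)\bigr)\intd z=h(x)-h(y),
\end{aligned}
\end{equation}
whatever the order of $x_k$ and $y_k$, with equality only if $x=y$. Monotonicity also gives $|h(x)|\le\frac12|x|^2+|x|(|T(0)|+|T(x)|)$. Both marginals have finite second moments, so $h$ is integrable against $p(\cdot,t)$.

Let $(U,W)$ realize any plan from $p(\cdot,t)$ to $p(\cdot,r)$. Then $V=T^{-1}(W)$ has the same law as $U$. Put $x=U$ and $y=V$ in \eqref{eq:key} and take expectations. The terms in $h$ cancel, leaving
\[
  \E\,c(U,W)\ge\E\,c(V,T(V)).
\]
The right side is the cost of $T$. Equality forces $U=V$, that is, $W=T(U)$, almost surely. \hfill$\square$

\medskip
\textit{Remarks.} If $\theta_t$ and $\sigma_t^2$ are only locally integrable, take curves to be locally absolutely continuous and read time derivatives almost everywhere. The proof is unchanged, because $F_k$ is a $C^1$ function of $(z,m_t,\rho_t)\in\R\times(0,\infty)^2$.

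\subsection{Proof of Proposition 2}

\emph{Proof.} As a weak limit of product distributions, $\nu$ is the product of its marginals. Let $q_k$ be the quantile function of the $k$-th marginal, and set $T_k=q_k\circ F_k(\cdot,t)$. By \eqref{eq:formula} and Theorem A, $T_{t,r}(x)$ converges to $T(x)=(T_1(x_1),\dots,T_n(x_n))$ outside countably many hyperplanes. The map $T$ carries $p(\cdot,t)$ to $\nu$. Each $T_k$ is nondecreasing, so \eqref{eq:key} and the bound on $h$ still hold.

Let $(U,W)$ realize a plan from $p(\cdot,t)$ to $\nu$. Given $(U,W)$ with $W=w$, draw $V$ from the conditional law of $X_t$ given $T(X_t)=w$. Then $V$ has the law of $U$, and $T(V)=W$ almost surely. Taking expectations in \eqref{eq:key} gives $\E\,c(U,W)\ge\E\,c(V,T(V))$, as before. \hfill$\square$

\subsection{Proof of Proposition 3}

\emph{Proof.} Since $d_D$ is the path distance of the grid, the first condition in \eqref{eq:height} says that $|f_i-f_j|\le d_D(i,j)$ for all $i,j$. For such an $f$, every plan $\pi$ from $P(t)$ to $P(t+s)$ satisfies
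\begin{equation}\label{eq:dual}
  \sum_{i,j}\pi(i,j)\,d_D(i,j)\ge\sum_{i,j}\pi(i,j)(f_i-f_j)=\sum_if_i\bigl(P_i(t)-P_i(t+s)\bigr).
\end{equation}
Equality holds exactly when $f_i-f_j=d_D(i,j)$ on the support of $\pi$.

Suppose that $f$ satisfies \eqref{eq:height} and that $\gamma(i,j)>0$. By (b), a path of $\ell\ge0$ arrows leads from $i$ to $j$, so $d_D(i,j)\le\ell=f_i-f_j\le d_D(i,j)$. Thus $\gamma$ attains the lower bound \eqref{eq:dual}, and it is optimal.

Conversely, if $\gamma$ is optimal, Theorem B supplies an $f$ that satisfies the first condition and makes \eqref{eq:dual} an equality for $\pi=\gamma$. By (a), every arrow lies in the support of $\gamma$. Hence $f_i-f_j=1$ whenever $i\to j$. \hfill$\square$

\subsection{Proof of Proposition 4}

\emph{Proof.} A product of solutions of the one-dimensional equation \eqref{eq:heat} solves the $K$-dimensional one. Hence $P_i(\tau)=\prod_kP^{(k)}_{i_k}(\tau)$, with positive factors for $\tau>0$. Let $i\sim j$, with $i_k=a$ and $j_k=a+1$. On the stable interval, $P_i-P_j$ has the same sign $\epsilon_k(a)\in\{1,0,-1\}$ as $P^{(k)}_a-P^{(k)}_{a+1}$, whatever the other coordinates are. The function
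\[
  f_i=\sum_{k=1}^K\ \sum_{b=i_k}^{S-1}\epsilon_k(b)
\]
has $f_i-f_j=\epsilon_k(a)$ for this pair. So it satisfies \eqref{eq:height}, and Proposition 3 applies. \hfill$\square$

\subsection{Proof of Proposition 5}

\emph{Proof.} Let $\lambda=2-2\cos(\pi/S)$ and $g_\tau(a)=e^{-\lambda\tau}\cos\bigl(\pi(a-\frac12)/S\bigr)$. Then
\[
  \partial_\tau g_\tau(a)=g_\tau(a-1)-2g_\tau(a)+g_\tau(a+1),\qquad g_\tau(0)=g_\tau(1),\qquad g_\tau(S+1)=g_\tau(S),
\]
so $g$ solves \eqref{eq:heat} on $\{1,\dots,S\}$. On this set $g_\tau$ is strictly decreasing and sums to zero, and $1>g_\tau(1)>0>g_\tau(S)>-1$. Consequently
\begin{equation}
  P_i(\tau)=S^{-K}\Bigl[1+\tfrac13\,g_\tau(i_1)\bigl(2+g_\tau(i_2)\bigr)\Bigr]
\end{equation}
is a positive probability distribution for all $\tau\ge0$, and it solves \eqref{eq:heat}. The signs of its differences do not depend on $\tau$, so every interval is stable.

The distribution is strictly decreasing in $i_1$. In $i_2$, it is strictly decreasing when $i_1=1$ and strictly increasing when $i_1=S$. With the other coordinates held fixed, we obtain the path of arrows
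\[
  (1,1)\to(1,2)\to(2,2)\to\dots\to(S,2)\to(S,1).
\]
It has $S+1$ arrows, while its endpoints are at distance $S-1$. By (a), $\gamma_{t,s}$ gives each of these arrows mass at least some $\varepsilon>0$. Remove $\varepsilon$ from each arrow. Add $\varepsilon$ to the ordered pair of endpoints, and add $\varepsilon$ to $(i,i)$ for each interior state $i$ of the path. Both marginals are unchanged, and the cost falls by $2\varepsilon$. \hfill$\square$

\end{document}
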